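\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Inf}{\mathit{Inf}}
\DeclareMathOperator{\core}{core}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wswap}{\mathsf{swap}}
\newcommand{\wtour}{\mathsf{tour}}
\newcommand{\wcopy}{\mathsf{copy}}
\newcommand{\wmerge}{\mathsf{merge}}
\newcommand{\wrot}{\mathsf{rot}}
\newcommand{\wport}{\mathsf{port}}

\begin{document}

\title{Sharp Bounds for Streett Complementation:\\ A Threshold at $2^{\Theta(\sqrt n)}$ Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streett automata express strong fairness, and complementing them is a basic step in checking language containment. For $n$ states and $k\ge n/2$ pairs of sets of states, Cai and Zhang showed that complementation costs $2^{\Theta(n^2\lg n)}$ states. If the cost is written as $b^{n^2}$, their bounds leave the base $b$ anywhere between $n^{1/8-o(1)}$ and $O(n)$. In this paper we determine $b$ up to a constant factor for all $n/2\le k\le 2^n$, for complementation into B\"uchi or Streett automata, and we determine it asymptotically on both sides of a threshold. We have $b\sim\sqrt{n/e}$ for $n\le k\le 2^{o(\sqrt n)}$, so in this whole range additional pairs do not raise the base. For $2^{\omega(\sqrt n)}\le k\le 2^{o(n)}$ we have $b\sim e^{\gamma}\ln k/\ln((\ln k)^2/n)$, where $\gamma$ is Euler's constant. Over a two-letter alphabet the base is the same up to a factor polylogarithmic in $n$.
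\end{abstract}

\section{Introduction}

To complement an automaton is to build one that accepts precisely the words it rejects. For automata on infinite words this operation implements negation in monadic second order logic, and it reduces language containment to an emptiness test. Its cost depends heavily on the acceptance condition. A Streett condition is a list of $k$ pairs, each demanding that a recurring request receive a recurring response. An automaton with $n$ states can have exponentially many pairs that are not redundant, so the cost is a function of two parameters with very different ranges.

For $k\ge n/2$ this function is $2^{\Theta(n^2\lg n)}$~\cite{CZ11a,CZ11b}, an expression in which $k$ does not appear. We show that the constant hidden in the exponent is $1/2$ until $k$ reaches about $2^{\sqrt n}$, and then grows to $1$.

\paragraph{Related Work.}
B\"uchi complementation is understood up to a polynomial factor, through the lower bounds of Michel~\cite{Mic88} and Yan~\cite{Yan08} and the construction of Schewe~\cite{Sch09}. For Streett automata, the closest work is the lower bound of Cai and Zhang~\cite{CZ11a}. They exhibit automata with $n_0+2k_0+1$ states and $k_0$ pairs whose union-closed complements (Section~\ref{sec:prelim}) need $n_0!\,(k_0!)^{n_0}$ states. The best choice of parameters gives $n^{(1/8+o(1))n^2}$. In~\cite{CZ11b} they refine a construction of Kupferman and Vardi~\cite{KV05} to obtain $2^{O(n^2\lg n)}$ states, and they ask for a finer analysis. Their determinization~\cite{CZ12} gives the explicit bound $2^{12n}(0.37n)^{n^2+8n}$. Tian, Wang and Duan~\cite{TWD20} reduce this to $n^{5n}(n!)^n$ for transition-based Rabin automata. They also state lower bounds, but these concern deterministic automata and do not bound nondeterministic complements.

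\paragraph{Fooling Set.}
Our lower bounds use Michel's scheme in the way of~\cite{CZ11a}. Many tracks run in parallel, each carries a nested sequence of obligations, and a complement has to remember all the sequences. In~\cite{CZ11a} the states that hold tracks are distinct from those that occur in pairs. We let almost every state do both jobs. Reducing the alphabet then takes care. The usual encoding by a cyclic shift of the states~\cite{Yan08} would send every track through every state, which changes acceptance.

\paragraph{Zielonka Tree.}
The sequences that a track can carry are the branches of the Zielonka tree of the condition~\cite{Zie98}. This tree also governs memory in games~\cite{DJW97}, and it has been used to define rankings for them~\cite{HJP26}. On $n$ states it has at most $n!$ branches; see~\cite{CM24} for a study of its size. We reduce complementation to an extremal question: how many branches can a condition with $n$ states and $k$ pairs have?

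\paragraph{Entropy.}
We bound the number of branches by the entropy method~\cite{Rad97}, revealing a random branch from its leaf towards the root. A convexity inequality of Pemantle~\cite{Pem96} on the total risk of a random time is the source of Euler's constant. The matching conditions are random, in the spirit of Talagrand's random monotone formulas~\cite{Tal96}. Entropy has also been applied to the related problem of counting maximal chains in a set system of given size~\cite{ADKY26}.

\paragraph{Our Results.}
Let $C(n,k)$ be the worst-case number of states needed by a B\"uchi automaton that complements a Streett automaton with $n$ states and $k$ pairs of sets of states. Theorem~\ref{thm:main} shows that
\[
C(n,k)^{1/n^2}=\Theta\Bigl(\sqrt n+\frac{\ln k}{\ln(2+(\ln k)^2/n)}\Bigr)\qquad(n/2\le k\le 2^n),
\]
and, more precisely, that
\[
C(n,k)^{1/n^2}\sim
\begin{cases}
\sqrt{n/e} & \text{if } n\le k\le 2^{o(\sqrt n)},\\[4pt]
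\dfrac{e^{\gamma}\ln k}{\ln((\ln k)^2/n)} & \text{if } 2^{\omega(\sqrt n)}\le k\le 2^{o(n)}.
\end{cases}
\]
In particular, for $k=\lfloor 2^{n^{s}}\rfloor$ with fixed $0<s\le1$ the cost is $n^{(\max(1/2,\,s)+o(1))n^2}$. This last estimate remains true over two letters. The lower bounds hold against all union-closed automata, the class considered in~\cite{CZ11a}, so the same results hold for complementation into Streett automata.

\paragraph{Paper Organization.}
Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} proves the upper bounds and the main theorem. Section~\ref{sec:concl} discusses the limits of the results. Two automata constructions are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notations.}
We write $\lg$ and $\ln$ for the binary and natural logarithms, and $y^+$ for $\max(y,0)$. Entropy is measured with $\ln$. Asymptotic statements refer to sequences of pairs $(n,k)$ with $n\to\infty$, and $\sim$ means that the ratio tends to $1$. Euler's constant satisfies
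\[
\gamma=-\int_0^\infty e^{-y}\ln y\,dy=-\int_0^1\ln\ln(1/p)\,dp .
\]

\paragraph{Automata and Runs.}
An automaton has a finite alphabet, a finite state set $S$, a set $Q\subseteq S$ of initial states, a nondeterministic transition relation $\Delta$, and an acceptance condition. The condition is a predicate on the set $\Inf(\varrho)$ of states that recur in a run $\varrho$. A word is accepted if some infinite run on it from $Q$ satisfies the condition.

\paragraph{Acceptance Conditions and Automata Types.}
A \emph{Streett condition} on a set $U$ is a list of pairs $\langle G(i),B(i)\rangle$ of subsets of $U$. A set \emph{violates} pair $i$ if it meets $G(i)$ and misses $B(i)$. It is \emph{bad} if it violates some pair, and \emph{good} otherwise. A run of a Streett automaton is accepting if $\Inf(\varrho)$ is good, and a run of a Rabin automaton is accepting if $\Inf(\varrho)$ is bad. A B\"uchi condition asks that $\Inf(\varrho)$ meet a given set.

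An automaton is \emph{union-closed} if a run is accepting whenever its $\Inf$-set is the union of those of two accepting runs. B\"uchi and Streett automata are union-closed. We let $C(n,k)$ be the least $N$ such that every Streett automaton with at most $n$ states and at most $k$ pairs has a complementary B\"uchi automaton with at most $N$ states. We define $C_2(n,k)$ likewise for two-letter alphabets.

\paragraph{$\Delta$-Graphs.}
The $\Delta$-graph of a word $w$ has vertices $\langle s,l\rangle$, and an edge from $\langle s,l\rangle$ to $\langle s',l+1\rangle$ whenever $\langle s,w(l),s'\rangle\in\Delta$. For a finite word, a \emph{full path} goes from the first level to the last.

\paragraph{Zielonka Trees.}
Fix a Streett condition on $U$. The empty set is good and good sets are closed under union, so every $Y\subseteq U$ has a largest good subset $\core(Y)$. A \emph{node} is a sequence $(Y_1,\dots,Y_T)$, $T\ge0$, such that each $Y_t$ is a maximal bad subset of $X_{t-1}$, where $Y_0=U$ and $X_t=\core(Y_t)$. Nodes form a tree under the prefix order. A \emph{branch} is a node with no child. For a node we put
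\[
D_t=X_{t-1}\setminus Y_t,\qquad O_t=D_1\cup\dots\cup D_t .
\]
The sets $D_1,\dots,D_T$ are disjoint and determine the node.

Let $\Lambda(n,k)$ be the largest number of branches of a condition with at most $k$ pairs on $n$ states. A state that occurs in no pair does not affect the number of branches, so $\Lambda$ is monotone in both arguments.

\begin{lemma}\label{lem:tree}
The following hold for every node and every $1\le t\le T$.
\begin{enumerate}[label=(\roman*)]
\item $D_t\ne\emptyset$, $|X_t|\le|U|-2t$, and $|O_T|+T\le|U|$.
\item $X_t=\core(U\setminus O_t)$.
\item $Y_t\cup\{d\}=\core((U\setminus O_t)\cup\{d\})$ for every $d\in D_t$.
\item If $Y_t$ violates pair $i$, then $D_t\subseteq B(i)$.
\item If neither of two nodes is a prefix of the other, then some member of one and some member of the other have a good union.
\end{enumerate}
\end{lemma}

\begin{proof}
Good and bad sets alternate in $X_0\supseteq Y_1\supseteq X_1\supseteq\cdots$, so all inclusions are strict. This gives (i). By induction, a good subset of $U\setminus O_t$ lies in $X_{t-1}$, hence in $Y_t$, hence in $X_t$. This gives (ii). In the same way a good subset of $(U\setminus O_t)\cup\{d\}$ lies in $Y_t\cup\{d\}$, and this set is good by the maximality of $Y_t$. This gives (iii). In (iv), the good set $Y_t\cup\{d\}$ meets $G(i)$, so it meets $B(i)$, and so $d\in B(i)$. In (v), at the first position where the nodes differ they contain distinct maximal bad subsets of the same set, and the union of these is good.
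\end{proof}

\section{Lower Bound}\label{sec:lower}

The plan is as follows. We define automata, called shuttles, in which one track can visit a prescribed set of states without disturbing the other tracks. The cost of complementing a shuttle is at least a product with one factor for each track. We then make each factor nearly as large as $\Lambda$, and finally we construct conditions with many branches.

Fix a Streett condition on $U$ and a partition of $U$ into linearly ordered sets, called \emph{lanes}. A subset of $U$ is \emph{admissible} if it meets every lane in a possibly empty initial segment. The \emph{trace} of a path is the set of states of $U$ that it visits.

\begin{definition}[Shuttle]\label{def:shuttle}
A \emph{shuttle} is a Streett automaton with the given pairs, whose state set contains $U$ and two further states $c,c'$, and for which there are nonempty words as follows. We list where the full paths from $U\cup\{c,c'\}$ lead. Every state of this set that is not listed leads to itself and nowhere else.
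\begin{itemize}
\item $\wswap_x$, for each $x\in U$, leads from $x$ to $c$ and from $c$ to $x$.
\item $\wcopy$ leads from $c$ to both $c$ and $c'$.
\item $\wmerge$ leads from $c'$ to $c$.
\item $\wtour_Y$, for each admissible $Y\ne\emptyset$, leads from $c$ to $c$.
\end{itemize}
On all these words, a full path from a state of $U$ has its trace inside the lane of that state. A full path from $c$ has its trace inside the lane of $x$ on $\wswap_x$, and has trace exactly $Y$ on $\wtour_Y$. All other full paths from $c$ or $c'$ have empty trace.
\end{definition}

\begin{theorem}[Shuttle]\label{thm:shuttle}
If all lanes are singletons, there is a shuttle with $|U|+2$ states and $|U|+2$ letters. For any partition into $r$ lanes, there is a shuttle with at most $|U|+5(r+3)$ states and two letters.
\end{theorem}

The proof is in the appendix.

\begin{definition}[Fan]
A \emph{flag} is a nonempty chain of bad sets under inclusion. Two flags \emph{conflict} if a member of one and a member of the other have a good union. A \emph{fan at} $q\in U$ is a set of pairwise conflicting flags, all of whose members are admissible and contain the lane of $q$.
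\end{definition}

By Lemma~\ref{lem:tree}(v), distinct nodes of equal length conflict, and so do distinct branches.

\begin{example}[Couples]\label{ex:couples}
Let $U$ consist of $h\ge2$ couples $\{g_i,b_i\}$, with singleton lanes and the pairs $\langle\{g_i\},\{b_i\}\rangle$ used in~\cite{CZ11a}. A step down the tree deletes some $b_i$, and taking the core deletes $g_i$. Deleting the $h-1$ couples that do not contain $q$, in any order, gives a fan at $q$ of size $(h-1)!$. If we add the reversed pairs $\langle\{b_i\},\{g_i\}\rangle$, then either state of a couple can go first. We get a fan of size $2^{h-1}(h-1)!$ with $2h$ pairs.
\end{example}

\begin{lemma}\label{lem:fool}
Take a shuttle with initial set $Q\subseteq U$, and let $\Phi_q$ be a fan at $q$ for each $q\in Q$. Every union-closed complement of the shuttle has at least $\prod_{q\in Q}|\Phi_q|$ states.
\end{lemma}

\begin{proof}
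For a flag $F=\{Y_1\supset\dots\supset Y_d\}$ in $\Phi_q$, put
\[
w(q,F)=\wswap_q\cdot\wtour_{Y_d}\cdot\prod_{t<d}\bigl(\wcopy\cdot\wtour_{Y_t}\cdot\wmerge\bigr)\cdot\wswap_q .
\]
A full path from $q$ moves to $c$, visits $Y_d$, chooses for each $t<d$ whether to visit $Y_t$, and returns to $q$. Its possible traces are therefore exactly the members of $F$. A full path from any other state of $Q$ returns to that state, with trace inside its lane.

For $f\in\prod_q\Phi_q$ let $w_f$ be the concatenation of the words $w(q,f(q))$, $q\in Q$. On $w_f$, every full path from $q\in Q$ returns to $q$, and its possible traces are exactly the members of $f(q)$. Hence for a run $\varrho$ on $w_f^\omega$ from $q$, the set $\Inf(\varrho)\cap U$ is a nonempty union of members of the chain $f(q)$. It is thus one of these members, and is bad. So $w_f^\omega$ is rejected.

If $f(q)\ne f'(q)$, choose $Y\in f(q)$ and $Y'\in f'(q)$ with a good union. Consider an infinite product of $w_f$ and $w_{f'}$ in which both occur infinitely often. It is accepted, by the run from $q$ that has trace $Y$ on each $w_f$ and trace $Y'$ on each $w_{f'}$.

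We finish with Michel's argument. In a union-closed complement, fix for each $f$ an accepting run $\varrho_f$ on $w_f^\omega$, and a state $s_f$ that occurs infinitely often between two copies of $w_f$. Some positive power of $w_f$ labels a loop at $s_f$ that visits exactly $\Inf(\varrho_f)$. Suppose that $s_f=s_{f'}$ with $f\ne f'$. Follow $\varrho_f$ to such an occurrence of $s_f$, and then alternate the two loops. This is an accepting run on a word that the shuttle accepts, a contradiction. So the states $s_f$ are distinct.
\end{proof}

A track cannot avoid its own lane, whereas a branch may delete that lane early. The next lemma removes this obstacle. It uses a few address states to give each lane its own copy of a condition, placed on the other lanes.

\begin{lemma}[Addresses]\label{lem:address}
Let $Q$ consist of $r\ge2$ lanes of length $\ell$, and let $P$ consist of $2\lceil\lg r\rceil$ further singleton lanes. Suppose that $N=\Lambda((r-1)\ell,\lfloor k/r\rfloor)\ge2$. Then some condition on $Q\cup P$ with at most $k$ pairs has, at every $q\in Q$, a fan of size at least $N/\ell^{r\ell}$.
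\end{lemma}

\begin{proof}
Take a condition that attains $N$, and arrange its states uniformly at random into $r-1$ lanes of length $\ell$. The members of a given branch are initial segments of some linear order. Every lane is increasing in this order with probability $(\ell!)^{-(r-1)}\ge\ell^{-r\ell}$, and then all members of the branch are admissible. So we can fix an arrangement under which at least $N/\ell^{r\ell}$ branches consist of admissible sets.

For the lanes $\Gamma$ of $Q$, choose pairwise incomparable sets $P_\Gamma\subseteq P$. For each $\Gamma$, place a copy of the arranged condition on $Q\setminus\Gamma$, and replace each of its pairs $\langle G,B\rangle$ by $\langle G,B\cup P_\Gamma\rangle$. The new condition consists of the pairs of all $r$ copies.

Fix $\Gamma$. For $Z\subseteq Q\setminus\Gamma$ let $\hat Z=Z\cup\Gamma\cup(P\setminus P_\Gamma)$. This set meets $P_{\Gamma'}$ for every $\Gamma'\ne\Gamma$, so it violates no pair of another copy. It misses $P_\Gamma$, so it is good exactly when $Z$ is good for the condition placed on $Q\setminus\Gamma$. The map $Z\mapsto\hat Z$ preserves unions and admissibility. It therefore turns the selected branches into a fan at each state of $\Gamma$.
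\end{proof}

In Example~\ref{ex:couples}, half of the states are deleted by taking cores, and these contribute no choice. With many pairs we can make this fraction tend to zero.

\begin{lemma}[Random Conditions]\label{lem:random}
Let $L=\ln k$. If $L=\omega(\sqrt n)$ and $L=o(n)$, then
\[
\Lambda(n,k)^{1/n}\ge(1-o(1))\,\frac{e^\gamma L}{\ln(L^2/n)} .
\]
\end{lemma}

\begin{proof}
Fix $0<\delta<1/4$. By monotone convergence there is a constant $K\ge1$ with
\begin{equation}\label{eq:K}
\int_0^1\ln\min\Bigl(\delta Kp,\ \frac{1-2\delta}{\ln(1/p)}\Bigr)dp\ \ge\ \gamma+\ln(1-3\delta).
\end{equation}
Put
\[
j=\lceil\ln(L^2/n)\rceil,\quad r=\Bigl\lfloor\frac n{2KL}\Bigr\rfloor,\quad h=\Bigl\lfloor\frac n{r(j+1)}\Bigr\rfloor,\quad s=jh,\quad \mu=(1-3\delta)e^\gamma L .
\]
Then $j,r,h\to\infty$, $j=O(\ln n)$ and $s\sim2KL$. We take $n$ large throughout, so that in particular $s\ge KL$.

\emph{One block.} A block has $s$ ordinary states and $h$ heads $g_1,\dots,g_h$. For $1\le t\le h$ let
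\[
v_t=\min\Bigl(\delta jt,\ \frac{(1-2\delta)L}{\ln(h/t)}\Bigr),\qquad w_t=\min(jt,\lfloor v_t\rfloor+j),\qquad \pi_t=\binom{jt}{w_t}\Big/\binom s{w_t},
\]
where the second term in $v_h$ is $+\infty$. The integrand in~\eqref{eq:K} is increasing and $jt\ge KLt/h$, so $\prod_tv_t\ge\mu^h$. Moreover $\binom{w_t}j\ge v_t^j/j!$. For $t\ge2$ this holds because $w_t=\lfloor v_t\rfloor+j$. For $t=1$ it holds because $w_1=j$ and $v_1^j/j!\le(e\delta)^j\le1$.

Independently for each $t$, draw a list $\mathcal B_t$ of $M_t=\lfloor1/\pi_t\rfloor$ independent uniform $w_t$-subsets of the ordinary states. The pairs of the block are $\langle\{g_t\},B\rangle$ for $B\in\mathcal B_t$. To count them, write $1/\pi_t=\prod_{0\le i<w_t}\frac{s-i}{jt-i}$. For $i<\lfloor v_t\rfloor$, Bernoulli's inequality gives
\[
\frac{s-i}{jt-i}\le1+\frac{h/t-1}{1-\delta}\le(h/t)^{1/(1-\delta)} .
\]
There are at most $j$ other factors, each at most $n$. Hence $M_t\le n^je^{(1-\delta)L}\le k/n$.

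\emph{Valid chains.} Consider chains $\emptyset=R_0\subset R_1\subset\dots\subset R_h$ of sets of ordinary states with $|R_t|=jt$. There are $\prod_t\binom{jt}j$ of them. Call a chain \emph{valid} if, for every $t$, exactly one entry of $\mathcal B_t$ lies inside $R_t$, and this entry contains $R_t\setminus R_{t-1}$. For a fixed chain and a fixed $t$, the first event has probability $M_t\pi_t(1-\pi_t)^{M_t-1}\ge1/(2e)>1/6$. Given the first event, the second has probability $\binom{w_t}j/\binom{jt}j$. So the expected number of valid chains is at least
\[
\prod_t\frac16\binom{w_t}j\ \ge\ \Bigl(\frac{\mu^j}{6\,j!}\Bigr)^h .
\]
Fix lists with at least this many valid chains.

A valid chain gives a node, as follows. Let $X_t$ be the block without $R_t$ and $g_1,\dots,g_t$, and let $Y_t=X_t\cup\{g_t\}$. By validity, $R_{t'-1}$ contains no entry of $\mathcal B_{t'}$. Thus $R_t$ contains no entry of $\mathcal B_{t'}$ for any $t'>t$, and $X_t$ is good. The set $Y_t$ violates exactly one pair. Adding any nonempty subset of $X_{t-1}\setminus Y_t=R_t\setminus R_{t-1}$ repairs this pair and violates no other. So $Y_t$ is a maximal bad subset of $X_{t-1}$, and its core is $X_t$.

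\emph{Many blocks.} Take $r$ disjoint copies of the block. They have $rh(j+1)\le n$ states and at most $rh\cdot k/n\le k$ pairs. A set is good exactly when its part in each block is good. So if we choose a valid chain in each block and interleave the steps in any way, we obtain a node of length $rh$. Different choices give different nodes. As $(rh)!/(h!)^r\ge(r/e)^{rh}$, we get
\[
\Lambda(n,k)\ge\Bigl(\frac{r\mu^j}{6e\,j!}\Bigr)^{rh}\ge\Bigl(\frac{(\mu/j)^{j+1}}{48e^2K}\Bigr)^{rh}.
\]
The second inequality uses $r/\mu\ge n/(8KL^2)\ge e^{-j}/(8K)$ and $j!\le e\,j^{j+1}e^{-j}$. Finally, $rh=o(n)$ and $rh(j+1)=n-O(\sqrt n\ln n)$. Hence $\Lambda(n,k)^{1/n}\ge(1-o(1))\mu/j$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n/2\le k\le2^n$ and $L=\ln k$. In each case below there is a Streett automaton with at most $n$ states, at most $n$ letters and at most $k$ pairs whose union-closed complements have at least $b^{n^2}$ states.
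\begin{enumerate}[label=(\alph*)]
\item $b=(1-o(1))\sqrt{n/(2e)}$ in general, and $b=(1-o(1))\sqrt{n/e}$ if $k\ge n$.
\item $b=(1-o(1))\,e^\gamma L/\ln(L^2/n)$, if $L=\omega(\sqrt n)$ and $L=o(n)$.
\item $b=\max(\sqrt n,L)/(\ln n)^{O(1)}$, with only two letters.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we exhibit fans and apply Theorem~\ref{thm:shuttle} and Lemma~\ref{lem:fool}.

(a) Use Example~\ref{ex:couples} with $h=\lfloor(n-2)/2\rfloor$ and $Q=U$. The two bounds are $((h-1)!)^{2h}$ and $(2^{h-1}(h-1)!)^{2h}$, and Stirling's formula gives the claim.

(b) Use Lemma~\ref{lem:address} with $\ell=1$ and $r=n-2-2\lceil\lg n\rceil$. The bound is $\Lambda(r-1,\lfloor k/r\rfloor)^r$. Since $\ln\lfloor k/r\rfloor\sim L$ and $r(r-1)=n^2-O(n\ln n)$, Lemma~\ref{lem:random} gives the claim.

(c) Let $\ell=2\lceil\ln n\rceil$, and let $r$ be maximal with $r\ell+5r+12\lceil\lg n\rceil+15\le n$. Then $r\ell=n-O(n/\ln n)$. Let $Q$ consist of $r$ lanes of length $\ell$. A two-letter shuttle for $Q$, with or without the address states, has at most $n$ states.

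Suppose first that $L\le\sqrt n\ln n$. On each lane $x_1,\dots,x_\ell$ take the pairs $\langle\{x_{2i-1}\},\{x_{2i}\}\rangle$. There are $r\ell/2\le k$ pairs in all. For $q\in Q$, consider the nodes that delete all couples outside the lane of $q$, going through each lane from its end to its beginning. They form a fan at $q$ of size
\[
\frac{((r-1)\ell/2)!}{((\ell/2)!)^{r-1}}\ge\Bigl(\frac{r-1}e\Bigr)^{(r-1)\ell/2}=\bigl(\sqrt n/(\ln n)^{O(1)}\bigr)^n .
\]
Now suppose that $L>\sqrt n\ln n$. Decrease $k$ if necessary so that $L\le n/\ln n$, losing a factor $O(\ln n)$ in $L$. Lemmas~\ref{lem:address} and~\ref{lem:random} then give fans of size $(L/(\ln n)^{O(1)})^n$. In both cases the product over the $r\ell$ states of $Q$ is as claimed.
\end{proof}

\section{Upper Bound}\label{sec:upper}

The first step is a ranking construction that follows the Zielonka tree. It adapts~\cite{KV05,CZ11b} and is given in the appendix.

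\begin{lemma}\label{lem:rank}
$C(n,k)\le n^{O(n)}\Lambda(n,k)^n$, with an absolute constant in the exponent.
\end{lemma}

It remains to count branches. Fix a condition with at most $k$ pairs on a set $U$ of $n$ states, and let $L=\ln k$. The \emph{profile} of a branch is $(j_1,\dots,j_T)$, where $j_t=|D_t|$.

Let $\mathcal N$ be a nonempty set of branches with the same profile and the same set $O=O_T$, and let $m=|O|$. Choose a branch uniformly from $\mathcal N$. List the elements of $D_T$ in uniformly random order, then those of $D_{T-1}$, and so on down to $D_1$. Call this list $x_1,\dots,x_m$. The positions that hold $D_t$ form \emph{step} $t$, and the first of them is \emph{leading}. The list is uniform on $|\mathcal N|\prod_tj_t!$ values. With $H_i=H(x_i\mid x_1,\dots,x_{i-1})$, the chain rule gives
\begin{equation}\label{eq:chain}
\ln|\mathcal N|+\sum_t\ln j_t!=\sum_{i=1}^mH_i .
\end{equation}

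For $Z\subseteq U$ define the random variables
\[
p_i(Z)=\Pr[x_i\in Z\mid x_1,\dots,x_{i-1}],\qquad a_i(Z)=\sum_{l\le i}p_l(Z).
\]
If $Z$ meets $O$, its \emph{total risk} is $A(Z)=a_\tau(Z)>0$, where $\tau$ is the first position with $x_\tau\in Z$. We drop the braces around singletons. Let $\xi$ be an exponential random variable of mean $1$. The next inequality is due to Pemantle~\cite{Pem96}; we include a short proof.

\begin{lemma}[Total Risk]\label{lem:risk}
If $\varphi$ is convex on $(0,\infty)$ and $\E|\varphi(\xi)|<\infty$, then $\E\varphi(A(Z))\le\E\varphi(\xi)$ for every fixed $Z$ that meets $O$.
\end{lemma}

\begin{proof}
The function $\psi(a)=\E\varphi(a+\xi)=e^a\int_a^\infty\varphi(y)e^{-y}dy$ is convex on $[0,\infty)$, and $\psi'=\psi-\varphi$ on $(0,\infty)$. Let $V_i=\psi(a_i(Z))$ for $i<\tau$, and $V_i=\varphi(A(Z))$ for $i\ge\tau$. Condition on values of $x_1,\dots,x_{i-1}$ outside $Z$, and write $a=a_{i-1}(Z)$ and $p=p_i(Z)$. If $p=0$, then $V_i=V_{i-1}$. Otherwise the conditional mean of $V_i$ is
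\[
p\,\varphi(a+p)+(1-p)\psi(a+p)=\psi(a+p)-p\,\psi'(a+p)\le\psi(a)=V_{i-1}.
\]
Hence $\E\varphi(A(Z))=\E V_m\le V_0=\E\varphi(\xi)$.
\end{proof}

The following lemma is the core of the upper bound. Once the leading element of a step is known, the other elements lie in a known set $B(\cdot)$. This set may be large, but it has not been hit during earlier steps. Among only $k$ sets, one that has not been hit is unlikely to have gathered a risk much above $\ln k$.

\begin{lemma}\label{lem:entropy}
Every position $i$ satisfies $H_i\le\ln n-\E\ln A(x_i)$. Every non-leading position $i$ of step $t$ satisfies $H_i\le\ln(L+j_t)-\E\ln A(x_i)$.
\end{lemma}

\begin{proof}
Let $W$ be a set that is determined by $x_1,\dots,x_{i-1}$ and always contains $x_i$. By the concavity of the logarithm,
\[
\sum_{x:\,p_i(x)>0}p_i(x)\ln\frac{a_i(x)}{p_i(x)}\le\ln a_i(W).
\]
Take expectations and use $a_i(x_i)=A(x_i)$. This gives
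\begin{equation}\label{eq:gibbs}
H_i+\E\ln A(x_i)\le\E\ln a_i(W)\le\ln\E\,a_i(W).
\end{equation}
For $W=U$ we have $a_i(W)=i\le n$, which proves the first claim.

Now let $i_0<i$ be the leading position of step $t$. The elements before position $i_0$ determine $O_t$, since $O$ is fixed. By Lemma~\ref{lem:tree}(iii), $O_t$ and $x_{i_0}$ determine $Y_t$. Let $W$ be the $B$-set of the first pair that $Y_t$ violates. By Lemma~\ref{lem:tree}(iv), $W\supseteq D_t$, so $W$ may be used in~\eqref{eq:gibbs}. The elements before position $i_0$ lie in $Y_t$, which misses $W$. Hence $W$ is first hit at position $i_0$, and
\[
a_i(W)\le A(W)+(i-i_0)\le A^*+j_t-1,
\]
where $A^*$ is the largest total risk of a $B$-set that meets $O$. Apply Lemma~\ref{lem:risk} with $\varphi(a)=(a-L)^+$ to each of these at most $k$ sets. We get $\E A^*\le L+ke^{-L}=L+1$. So $\E\,a_i(W)\le L+j_t$.
\end{proof}

\begin{lemma}[Above the Threshold]\label{lem:above}
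If $L=\omega(\sqrt n)$, then $\Lambda(n,k)^{1/n}\le(1+o(1))\,e^\gamma L/\ln(L^2/n)$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ consist of all branches with a given profile and a given $O$. Lemma~\ref{lem:risk} with $\varphi=-\ln$ gives
\[
-\sum_i\E\ln A(x_i)=-\sum_{x\in O}\E\ln A(x)\le\gamma m .
\]
By~\eqref{eq:chain} and Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:type}
|\mathcal N|\le\prod_{t=1}^T\frac{n\,e^{\gamma j_t}(L+j_t)^{j_t-1}}{j_t!}.
\end{equation}
Fix $0<\epsilon<1$, and put $y=L^2/n$, $u=(1-\epsilon)(\ln y)/L$ and $\theta=e^{\gamma+u}/u$. Then $y\to\infty$, $u\to0$ and $\theta\to\infty$. Since $(u(L+j))^j/j!\le e^{u(L+j)}$, the $t$-th factor in~\eqref{eq:type} is at most $(n/L)e^{uL}\theta^{j_t}$. For large $n$ we have $\epsilon\theta\ge1$ and
\[
\frac{ne^{uL}}{L\theta}\le\frac{n\,y^{1-\epsilon}u}{L}\le y^{-\epsilon}\ln y\le\epsilon^2 .
\]
As $m+T\le n$, it follows that
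\[
|\mathcal N|\le\theta^{m+T}\epsilon^{2T}\le\theta^n\epsilon^{n-m}\epsilon^T .
\]
For fixed $O$, the sum of $\epsilon^T$ over all profiles is at most $(1+\epsilon)^n$. The sum of $\epsilon^{n-|O|}$ over all $O$ is $(1+\epsilon)^n$. So there are at most $((1+\epsilon)^2\theta)^n$ branches. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}[Below the Threshold]\label{lem:below}
If $L=o(\sqrt n)$, then $\Lambda(n,k)^{1/n}\le(1+o(1))\sqrt{n/e}$.
\end{lemma}

\begin{proof}
Fix an integer $K\ge1$, and put $\eta=K^{-2}$ and $\lambda=\lceil n/(2K)\rceil$. Fix a profile, and let $z=\sum_t(j_t-1)$ be the number of non-leading positions. By Lemma~\ref{lem:tree}(i), $2T+z\le n$.

Cut the steps $1,\dots,T$ into consecutive segments of $\lambda$ steps, the last possibly shorter. There are at most $K$ segments, numbered $\sigma=0,1,\dots$. Let segment $\sigma$ have $T_\sigma$ steps and $z_\sigma$ non-leading positions. The union $E_\sigma$ of its sets $D_t$ has size $m_\sigma=T_\sigma+z_\sigma$ and lies in $X_{\lambda\sigma}$. By Lemma~\ref{lem:tree}, $X_{\lambda\sigma}$ is determined by $E_0,\dots,E_{\sigma-1}$ and has at most $n_\sigma=n-2\lambda\sigma$ elements. So the number of possible sequences $(E_\sigma)$ is at most
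\begin{equation}\label{eq:segments}
\prod_\sigma n_\sigma^{T_\sigma}n^{z_\sigma}/m_\sigma!\,.
\end{equation}

Let $\mathcal N$ consist of the branches with the given profile and one given sequence $(E_\sigma)$. At a leading position $i$ in segment $\sigma$, the entropy $H_i$ is at most the logarithm of the number of elements of $E_\sigma$ not yet listed. These are $T_\sigma$ distinct numbers, none above $m_\sigma$, so their product is at most $m_\sigma!/z_\sigma!$.

At non-leading positions we use Lemma~\ref{lem:entropy}. Let $\varphi(a)=(\ln(\eta/a))^+$. This function is convex, $-\ln a\le\ln(1/\eta)+\varphi(a)$, and $\E\varphi(\xi)\le\int_0^\eta\ln(\eta/a)\,da=\eta$. Since $\varphi\ge0$, Lemma~\ref{lem:risk} gives
\[
-\sum_{i\text{ non-leading}}\E\ln A(x_i)\le z\ln(1/\eta)+\sum_{x\in O}\E\varphi(A(x))\le z\ln(1/\eta)+\eta n .
\]
Also $(L+j)^{j-1}/j!\le(L+1)^{j-1}j^{j-1}/j!\le(e(L+1))^{j-1}$. Now~\eqref{eq:chain} yields
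\begin{equation}\label{eq:class}
|\mathcal N|\le e^{\eta n}\Bigl(\frac{e(L+1)}\eta\Bigr)^z\prod_\sigma\frac{m_\sigma!}{z_\sigma!}.
\end{equation}

There are at most $n^z/z!$ profiles with given $T$ and $z$. Multiply~\eqref{eq:segments} by~\eqref{eq:class}, sum over these profiles, and use $n^d/d!\le\eta^{-d}e^{\eta n}$ for $d=z$ and for each $d=z_\sigma$. If step $t+1$ is in segment $\sigma$, then $n_\sigma\le n-2t+n/K$. So the number of branches with given $T$ and $z$ is at most
\[
e^{(K+2)\eta n}\Bigl(\frac{e(L+1)}{\eta^3}\Bigr)^z\ \prod_{0\le t<T}(n-2t+n/K).
\]
For large $n$ we have $1\le e(L+1)/\eta^3\le\sqrt{n/K}$. As $z\le n-2T$, the middle factor is then at most $\prod_{T\le t<n/2}(n-2t+n/K)$. Summing over $T$ and $z$, we obtain
\[
\Lambda(n,k)\le(n+1)^2e^{(K+2)n/K^2}\prod_{0\le t<n/2}(n-2t+n/K).
\]
Therefore
\[
\frac{\ln\Lambda(n,k)}n\le\frac{\ln n}2+\frac12\int_0^1\ln(y+1/K)\,dy+\frac{K+2}{K^2}+o(1).
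\]
As $K\to\infty$, the integral tends to $-1$ and $(K+2)/K^2$ tends to $0$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $n/2\le k\le2^n$ and $L=\ln k$.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge n$ and $L=o(\sqrt n)$, then $C(n,k)^{1/n^2}\sim\sqrt{n/e}$.
\item If $L=\omega(\sqrt n)$ and $L=o(n)$, then $C(n,k)^{1/n^2}\sim e^\gamma L/\ln(L^2/n)$.
\item Uniformly in $k$, $C(n,k)^{1/n^2}=\Theta\bigl(\sqrt n+L/\ln(2+L^2/n)\bigr)$.
\item Uniformly in $k$, $\ln C_2(n,k)=n^2\ln\max(\sqrt n,L)+O(n^2\ln\ln n)$.
\end{enumerate}
All the lower bounds hold against arbitrary union-closed complements.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rank}, $C(n,k)^{1/n^2}\le(1+o(1))\Lambda(n,k)^{1/n}$. So (a) and (b) follow from Lemmas~\ref{lem:above} and~\ref{lem:below} and Theorem~\ref{thm:lower}.

For (c), let $\beta=e^\gamma L/\ln(L^2/n)$. There is a constant $K\ge2$ such that the upper bound $2\beta$ on the base holds whenever $L\ge K\sqrt n$, and the lower bound $\beta/2$ holds whenever $K\sqrt n\le L\le n/K$. Otherwise, counterexamples for $K=2,3,\dots$ would contradict Lemma~\ref{lem:above} or Theorem~\ref{thm:lower}(b). The cost is monotone in $k$. For $L>n/K$ this gives the required lower bound $\Omega(n/\ln n)$. For $L<K\sqrt n$ it gives the upper bound $O(\sqrt n)$, which Theorem~\ref{thm:lower}(a) matches.

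Part (d) follows from Theorem~\ref{thm:lower}(c), part (c), and $C_2\le C$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The threshold can be read off~\eqref{eq:type}. A step with $|D_t|=j$ uses up at least $j+1$ states, and for bounded $j$ it offers on average $O(n(\ln k)^{j-1})$ choices. A step with $j=1$ thus yields about $\sqrt n$ choices per state, and each further element of $D_t$ yields about $\ln k$. Longer steps pay off only when $\ln k$ has reached the order of $\sqrt n$.

Some restriction on the complement, such as union-closure, is necessary. As noted at the end of the appendix, every Streett automaton has a complementary Rabin automaton with only $n^{O(n)}$ states, if the number of Rabin pairs is not limited.

For $n/2\le k<n$, for $\ln k=\Theta(\sqrt n)$ and for $\ln k=\Theta(n)$, our results give the base only up to a constant factor. Over two letters they give it up to a polylogarithmic factor, and we do not know whether this loss is necessary.

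\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:shuttle}]
For singleton lanes, take the state set $U\cup\{c,c'\}$. Let $\wswap_x$, $\wcopy$ and $\wmerge$ be single letters with the transitions listed in Definition~\ref{def:shuttle}, and let $\wtour_Y=\prod_{x\in Y}\wswap_x\wswap_x$. On this word the path from $c$ visits each $x\in Y$, while the path from $x$ steps aside to $c$ and comes back. All requirements hold.

\emph{Two letters.} Let $M$ be the odd one of $5(r+2)$ and $5(r+3)$. The states are those of $U$ and those of a \emph{ring} $\mathbb Z_M$. The multiples of $5$ in the ring are \emph{slots}. Put $c=0$ and $c'=5$. Give each lane $x_1,\dots,x_\ell$ a further slot of its own, its \emph{port} $x_0$. The letters act as follows, and each fixes every state not mentioned.
\begin{itemize}
\item $\mathsf a$ maps $i$ to $i+1$ on the ring. On each lane it acts as $(x_1\,x_2)(x_3\,x_4)\cdots$.
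\item $\mathsf b$ acts on each lane with its port as $(x_0\,x_1)(x_2\,x_3)\cdots$. On the ring it has the cycle $1\to4\to6\to9\to1$, it leads from $2$ to both $2$ and $7$, and it leads from $8$ to $3$.
\end{itemize}
Since $M$ is odd, $\alpha=\mathsf a^M$ fixes every ring state and acts on the lanes as $\mathsf a$ does. The word $\wrot=\mathsf a^{M+1}$ turns the ring by one and fixes every state of $U$. No $\mathsf a$-transition joins the ring to a lane.

\emph{Operations on slots.} For $i=1,2,3$ let $e_i=\wrot^i\,\mathsf{bb}\,\wrot^{M-i}$. A path from a state of $U$ returns to that state and visits only its lane and port. A path from a slot is away from all ports while $\mathsf{bb}$ is read, so it stays in the ring. On the slots, $e_1$ exchanges $c$ and $c'$, $e_2$ leads from $c$ to both $c$ and $c'$, and $e_3$ leads from $c'$ to $c$. Each fixes the remaining slots. So we take $\wcopy=e_2$ and $\wmerge=e_3$.

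The word $\wrot^5$ shifts the slots cyclically, and $e_1$ transposes two adjacent slots. Products of these two words therefore realize every permutation of the slots. For each lane $\Gamma$, let $\wport_\Gamma$ be such a product that transposes $c$ and the port of $\Gamma$. On this word, paths from slots have empty trace, and a path from a state of $U$ returns to it with trace inside its lane.

\emph{Operations on lanes.} Let $u_d$ be the alternating product $\mathsf b\,\alpha\,\mathsf b\,\alpha\cdots$ of $d$ factors, and let $\bar u_d$ have the same factors in reverse order. On slots and lanes, both $\mathsf b$ and $\alpha$ act as involutions. They preserve each lane together with its port, and paths from there visit no other lane. They fix $c$ and $c'$ with empty trace. Hence $\bar u_d$ is inverse to $u_d$ on these states. On a lane of length at least $d$, the word $u_d$ leads from $x_0$ to $x_d$ and $\bar u_d$ leads back, each with trace $\{x_1,\dots,x_d\}$.

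For the $d$-th state $x$ of a lane $\Gamma$, and for admissible $Y$, define
\[
\wswap_x=\bar u_d\,\wport_\Gamma\,u_d,\qquad
\wtour_Y=\prod_{\Gamma}\wport_\Gamma\,u_{|Y\cap\Gamma|}\,\bar u_{|Y\cap\Gamma|}\,\wport_\Gamma .
\]
The first word is a conjugate of the transposition $(c\ x_0)$, and it acts as $(c\ x)$. The path from $c$ enters only the lane $\Gamma$, and a path from $U$ visits no lane but its own. In the factor of $\wtour_Y$ for $\Gamma$, the path from $c$ goes to the port of $\Gamma$, visits exactly the initial segment $Y\cap\Gamma$, and returns to $c$. Every state of $U$ is fixed by $\wport_\Gamma$ and by $u_d\bar u_d$, with trace inside its lane. On both words $c'$ is fixed with empty trace. So the automaton is a shuttle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The decomposition below is that of Kupferman and Vardi~\cite{KV05}, with maximal bad sets in place of indices. Bounding the ranks by the width of the graph follows~\cite{KV05,CZ11b}.

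Fix a Streett automaton with $n$ states, and the Zielonka tree of its condition on $U=S$. A \emph{frame} is an ordered rooted tree with at most $n$ leaves and height at most $n$. A \emph{labelling} maps the frame to the Zielonka tree, root to root and children to children. If a frame node $u$ has the label $(Y_1,\dots,Y_t)$, we write $Y(u)=Y_t$ and $X(u)=X_t$.

A frame is determined by the depths of its leaves and the depths of the last common ancestors of consecutive leaves. A labelling is determined by choosing, for each leaf, a branch that extends its label. So there are $n^{O(n)}$ frames and at most $n^{O(n)}\Lambda(n,k)^n$ labelled frames.

A frame node $u$ with $d$ children owns the \emph{places} $(u,0),(u,2),\dots,(u,2d)$ and a \emph{starred} place $(u,\star)$. A frame has $O(n^2)$ places. A place is \emph{below} $u$ if it is owned by $u$ or by a descendant of $u$. The \emph{$u$-rank} of $(u,2i)$ is $2i$, and the $u$-rank of a place below the $i$-th child of $u$ is $2i-1$. A state \emph{fits} $(u,2i)$ if it is in $Y(u)$, and it fits $(u,\star)$ if it is in $Y(u)\setminus X(u)$. Thus a state that fits a place below $u$ is in $Y(u)$.

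Restrict the $\Delta$-graph of an infinite word to the vertices reachable from $Q\times\{0\}$. A \emph{ranking} assigns a place to each vertex so that:
\begin{enumerate}[label=(R\arabic*)]
\item the state of each vertex fits its place;
\item for every $u$, the $u$-rank does not increase along an edge both of whose ends have a $u$-rank;
\item every infinite path visits starred places infinitely often.
\end{enumerate}
We claim that a word is rejected if and only if its graph has a ranking for some labelled frame.

Both directions use one observation. Assume (R2), take an infinite path, and let $u$ be the deepest frame node below which the path eventually stays. If the path visits $(u,\star)$ only finitely often, then its $u$-rank stabilizes. By the choice of $u$ the final rank is even. So \emph{the path visits $(u,\star)$ infinitely often, or it eventually stays at one unstarred place}.

Suppose that a ranking exists. By (R3) the first alternative holds for every infinite path. By (R1) its $\Inf$-set lies in $Y(u)$ but not in $X(u)=\core(Y(u))$, so this set is bad. Hence the word is rejected.

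Conversely, suppose that the word is rejected. We build the frame from the root. Each frame node $u$ receives a set of vertices with states in $Y(u)$, and the root receives all vertices. At $u$, assign the place $(u,\star)$ to the received vertices whose states are outside $X(u)$. Let $\mathcal H$ be the graph induced by the others. For $i=0,1,\dots$ do the following.
\begin{enumerate}
\item Assign $(u,2i)$ to all vertices from which no infinite path of $\mathcal H$ starts, and remove them from $\mathcal H$. Stop if $\mathcal H$ is now empty.
\item Choose a vertex $y$ of $\mathcal H$ and a maximal bad subset $Y$ of $X(u)$ such that all vertices reachable from $y$ in $\mathcal H$ have states in $Y$. Create the $(i+1)$-th child of $u$, whose label is that of $u$ extended by $Y$. Give it these vertices, and remove them from $\mathcal H$.
\end{enumerate}
The choice in the second step is possible. Otherwise, from every vertex of $\mathcal H$ we could leave every maximal bad subset of $X(u)$. Every vertex has a successor in $\mathcal H$, so some infinite path would leave each of these sets infinitely often. Its $\Inf$-set would be a subset of $X(u)$ contained in no maximal bad subset, hence good. The word would then be accepted.

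Every child receives an infinite path, siblings receive disjoint sets, and the graph has at most $n$ disjoint infinite paths. So the procedure stops at each node, and the recursion produces at most $n$ leaves. The height is at most $n$ by Lemma~\ref{lem:tree}(i). Property (R1) holds by construction. Each set removed from $\mathcal H$ is closed under successors in $\mathcal H$, which gives (R2). The vertices at one unstarred place contain no infinite path, so the observation gives (R3). This proves the claim.

The complementary B\"uchi automaton guesses a labelled frame at the start and keeps it. It also stores the currently reachable states together with their places. It guesses the places level by level, subject to (R1) and (R2). To check (R3) it keeps a breakpoint set $P$ of states~\cite{MH84}, initially empty. If $P\ne\emptyset$, the next value of $P$ consists of those successors of $P$ that are at unstarred places. If $P=\emptyset$, it consists of all reachable states of the next level that are at unstarred places. States with $P=\emptyset$ are accepting. By K\"onig's lemma, $P$ is empty infinitely often exactly when (R3) holds. For each labelled frame there are $(O(n^2))^n2^n=n^{O(n)}$ states, which proves the lemma.
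\end{proof}

Finally we justify the remark on Rabin automata in Section~\ref{sec:concl}. Keep the frame in the state, but omit the labelling and the test of (R1). This leaves $n^{O(n)}$ states. For each labelled frame take one Rabin pair. It requires that the run use this frame, that $P$ be empty infinitely often, and that (R1) fail for this labelling only finitely often. The resulting automaton still recognizes the complement, because the proof of rejection uses (R1) only from some level on.

\end{document}
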